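# Nearly tight bounds on the length of the constrained LASSO path under random tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact path of the constrained LASSO can have exponentially many segments. We study the path obtained when each sign condition in the KKT system is relaxed, once and for all, by an independent exponential random amount, of mean $\sigma$ for primal and $\tau$ for dual conditions. Let there be $p$ coefficients and $m$ inequalities, and put $N=2p+m$. For a design of any rank and any feasible constraints, dependent or not, the shifted path can almost surely be followed with one pivot per segment. Over an interval of penalties, its expected number of segments is at most $20+48N\,\mathbb E\rho$. Here $\sigma\tau\rho^2$ is the length of the interval times the change in the $L_1$ norm along the shifted path. No condition number appears.

More generally, for a convex quadratic programme with $N$ inequalities, a pointed feasible set and $k$ parameters in its vector data, the expected number of affine pieces after shifting is at most $2\,\mathbb E(10k+24k^2N\rho)^k$, with $\rho$ defined analogously. For fixed $k$, constrained LASSO problems attain this order to within a factor $(\log N)^k$, for $\rho$ from about $\sqrt N\log N$ up to exponentially large values. All results concern the shifted problem in exact arithmetic.

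**Keywords:** constrained lasso; solution path; parametric quadratic programming; complementary pivoting; degeneracy; smoothed analysis

## 1 Introduction

The constrained LASSO adds linear equalities and inequalities to $L_1$-penalised least squares. Its solution is piecewise affine in the penalty $\lambda$, and path-following methods compute the pieces in turn (Gaines et al. 2018). Hobson et al. (2026) show how to do this when the binding constraints are dependent. Their algorithm, CLASSO, requires a positive-definite Hessian, solves a quadratic programme (QP) at each kink, and has an exponential bound on its number of steps. The counts they observe are close to linear in $p$, but they caution against extending this observation to general constraints.

For the exact path, exponential growth is unavoidable (Mairal and Yu 2012). An implementation, however, accepts the Karush–Kuhn–Tucker (KKT) conditions only up to tolerances. It is therefore natural to ask whether those tolerances can guarantee a short traversal for every design and every constraint system, and how short it can be.

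We answer this for one simple use of the tolerances. Before the traversal, every threshold in the KKT conditions is moved outwards by an independent exponential amount. The matrices are unchanged, and the result is the exact path of a single nearby QP. We prove three things.

1. **Degeneracy disappears.** Almost surely, the shifted path is a polygonal arc with one event at each kink. Given its starting point, it is followed by pivoting, even if the design is rank deficient and the constraints are dependent (Proposition 2).
2. **The expected number of pivots is $O(1+N\,\mathbb E\rho)$.** The ratio $\rho$ is proportional to $(\sigma\tau)^{-1/2}$. If the origin is feasible, the count per halving of $\lambda$ has a bound that involves neither the design nor the constraint matrix (Corollary 1). This is the case $k=1$ of a theorem for $k$-parameter convex QPs and monotone linear complementarity problems (Theorem 1).
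3. **The order is nearly optimal for this perturbation.** For fixed $k$, and over the range of $\rho$ specified in Theorem 2, only a factor $(\log N)^k$ separates the upper and lower bounds.

The upper bound rests on monotonicity. A condition cannot pass from primal slack $a$ to dual slack $a'$ unless the change in $\lambda$ times the change in the $L_1$ norm is at least $aa'$. Random thresholds make most slacks appreciable at most kinks. With several parameters, we turn this separation into a lower bound on volume, using an inequality of Besicovitch.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 treats degeneracy and the traversal. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes. Appendix A analyses a random linear programme used in the lower bound.

## 2 Related work

Exponentially long paths were constructed by Mairal and Yu (2012) for the LASSO and by Gärtner et al. (2012) for support vector machines. Mairal and Yu also bound the number of pieces of an approximate LASSO path, using an inner solver to move between pieces. Our bound counts individual pivots. Gärtner et al. (2009) give a finite method for degenerate parametric QPs, and Schmelzer and Hastie (2026) identify the constrained LASSO path with Markowitz's critical line. With several parameters, the affine pieces correspond to the critical regions of explicit model-predictive control (Bemporad et al. 2002).

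Smoothed analysis (Spielman and Teng 2004) has been applied to the unconstrained LASSO with $n\ge p$. Under Gaussian noise of size $\sigma$ in the design, Li and Singer (2018) obtain $O(n^{1.1}(p/\delta\sigma)^6)$ segments with probability $1-\delta$. Sharma (2026) obtains $np^{5/2}\sigma^{-2}$ in expectation, up to a logarithm. Their perturbation differs from ours, so the rates are not directly comparable. Neither result admits constraints or $n<p$.

The closest work concerns linear programming. Kelner and Spielman (2006) shift right-hand sides by exponential variables and exploit their lack of memory. Bach and Huiberts (2025) obtain a square-root dependence on the noise by combining primal and dual separation at consecutive bases. Bach et al. (2025) analyse the simplex method with bound shifts of the size of solver tolerances. Our Lemma 3, and the device of charging a vertex to its neighbours, adapt these ideas. Those arguments use the planar shadow of a polyhedron, whereas a QP path passes through faces of every dimension. For several parameters, Kelner and Nikolova (2007) bound low-dimensional projections of integral polytopes. We know of no earlier bound, free of condition numbers, that covers general convex QPs.

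Our lower bound uses the folding idea of Ben-Tal and Nemirovski (2001), which Huiberts et al. (2023) brought into smoothed analysis. The exponent $3/2$ in Lemma 6 is familiar from Borgwardt's (1987) analysis with very many constraints. We need it with proportional dimensions and perturbed data, and prove it in that form.

## 3 Problem formulation

### 3.1 The shifted KKT conditions

For $\lambda\ge0$, consider

$$
\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1
\quad\text{subject to}\quad A_{\rm e}\beta=b_{\rm e},\quad A_{\rm i}\beta\le b_{\rm i}, \tag{1}
$$

where $X$ is $n\times p$ and $A_{\rm i}$ has $m$ rows. We assume only that (1) is feasible. Redundant equality rows are deleted.

Write $\beta=\beta^+-\beta^-$, introduce multipliers $\nu$ and $\mu$, and put $c=X^{\rm t}(y-X\beta)-A_{\rm e}^{\rm t}\nu-A_{\rm i}^{\rm t}\mu$. The primal and dual slacks are

$$
u=(\beta^+,\ \beta^-,\ b_{\rm i}-A_{\rm i}\beta),\qquad v=(\lambda\mathbf 1-c,\ \lambda\mathbf 1+c,\ \mu),
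$$

each with $N=2p+m$ entries. The KKT conditions are the equality rows together with $u,v\ge0$ and $u^{\rm t}v=0$.

Let $\xi_1,\dots,\xi_N$ and $\zeta_1,\dots,\zeta_N$ be independent exponential variables, with means $\sigma>0$ and $\tau>0$ respectively. The *shifted* conditions keep the equality rows and require

$$
u+\xi\ge0,\qquad v+\zeta\ge0,\qquad (u+\xi)^{\rm t}(v+\zeta)=0. \tag{2}
$$

With probability at least $1-\delta$, all primal shifts are below $\sigma\log(2N/\delta)$ and all dual shifts are below $\tau\log(2N/\delta)$. A solution of (2) then satisfies the original conditions to those tolerances, at every $\lambda$.

Let $\tilde\beta^\pm=\beta^\pm+\xi^\pm$ be the first two blocks of $u+\xi$. Then (2) is the KKT system for minimising

$$
F_\lambda=\tfrac12\|y-X\beta\|^2+\lambda\mathbf 1^{\rm t}(\tilde\beta^++\tilde\beta^-)+\zeta^{\rm t}(u+\xi) \tag{3}
$$

subject to the equality rows and $u+\xi\ge0$. This problem is feasible and, since $\zeta>0$, coercive. It therefore has a solution for every $\lambda\ge0$.

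The two shifted dual slacks of a coefficient have a positive sum, so $\tilde\beta_j^+\tilde\beta_j^-=0$ at a solution. Thus $\tilde\beta=\tilde\beta^+-\tilde\beta^-=\beta+\xi^+-\xi^-$ is the sparse vector to be reported, and the middle term of (3) is $\lambda\|\tilde\beta\|_1$.

### 3.2 Several parameters

The upper bound uses only the following structure.

**Definition.** A *monotone family* with $N\ge1$ pairs and $k\ge1$ parameters consists of an affine space $\mathcal L$ of points $(u,v,\theta)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^k$ and an affine map $s:\mathcal L\to\mathbb R^k$. We require that $\dim\mathcal L=N+k$, that $\theta$ takes every value on $\mathcal L$, and that any two points of $\mathcal L$ satisfy

$$
(u-u')^{\rm t}(v-v')+(\theta-\theta')^{\rm t}(s-s')\ge0. \tag{4}
$$

One example is the complementarity system $v=Mu+v^0+D\theta$ with $M+M^{\rm t}\succeq0$, for which $s=-D^{\rm t}u$. The next lemma gives the example we need.

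**Lemma 1 (Convex QPs).** *Consider*

$$
\min_x\ \tfrac12x^{\rm t}Hx+f(\theta)^{\rm t}x\quad\text{subject to}\quad Dx=d(\theta),\quad Gx\le g(\theta), \tag{5}
$$

*where $H\succeq0$ and $f,d,g$ are affine. Suppose that $D$ has independent rows and that $\ker D\cap\ker G=\{0\}$. Put $u=g(\theta)-Gx$. Then the equations $Dx=d(\theta)$ and $Hx+f(\theta)+D^{\rm t}\nu+G^{\rm t}v=0$ define a monotone family, with*

$$
s_l=-(\partial_lf)^{\rm t}x-(\partial_ld)^{\rm t}\nu-(\partial_lg)^{\rm t}v .
$$

*Proof.* By the rank conditions, the equations are independent and solvable for every $\theta$, and $(u,v,\theta)$ determines $(x,\nu)$. This gives the dimension. For the difference of two points,

$$
\Delta u^{\rm t}\Delta v=\Delta g^{\rm t}\Delta v+\Delta x^{\rm t}(H\Delta x+\Delta f+D^{\rm t}\Delta\nu)=\Delta x^{\rm t}H\Delta x-\Delta\theta^{\rm t}\Delta s. \qquad\square
$$

The split form of (1) always satisfies these conditions. The parameters may be penalties on several groups of coefficients, constraint levels, or directions in which $y$ varies. For a penalty, $-s_l$ is the $L_1$ norm of its group, up to a constant. For a constraint level, it is the multiplier.

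For any monotone family, define the *margins*

$$
U_i=(u_i+\xi_i)/\sigma,\qquad V_i=(v_i+\zeta_i)/\tau .
$$

Fix a compact box $\Theta\subset\mathbb R^k$ with side lengths $\ell_1,\dots,\ell_k>0$, and put

$$
\mathcal Q=\{P\in\mathcal L: U\ge0,\ V\ge0,\ \theta\in\Theta\},\qquad
\mathcal S=\{P\in\mathcal Q:U^{\rm t}V=0\}.
$$

Thus $\mathcal S$ is the set of shifted solutions. A *cell* is a nonempty face of $\mathcal Q$ obtained by setting one chosen margin of each pair to zero. The cells are the affine pieces of $\mathcal S$, and $R$ denotes their number. Finally, let

$$
\mathcal E=\max_l\ \ell_l\Big(\sup_{\mathcal S}s_l-\inf_{\mathcal S}s_l\Big),\qquad \rho=\sqrt{\mathcal E/(\sigma\tau)}, \tag{6}
$$

with $\mathcal E=0$ if $\mathcal S$ is empty. Both $\mathcal E$ and $\sigma\tau$ have the units of the objective.

## 4 Following the shifted path

**Proposition 1 (Nondegeneracy).** *Almost surely, at every point of $\mathcal Q$, the tight inequalities have linearly independent linear parts on $\mathcal L$.*

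*Proof.* Simultaneously tight box inequalities are independent, because $\theta$ takes every value on $\mathcal L$. Any dependence must therefore involve a margin. If the inequalities in that dependence are tight together, the shifts satisfy a nontrivial affine equation, which has probability zero. There are finitely many sets of inequalities. $\square$

We work on this event from now on. The polyhedron $\mathcal Q$ contains no line, so every nonempty face has a vertex. For a $j$-dimensional face $\Phi$ of $\Theta$, let $\mathcal V_\Phi$ be the set of vertices of $\mathcal Q$ that lie in $\mathcal S$ and have $\theta$ in the relative interior of $\Phi$. Counting tight inequalities gives three facts.

- **(S1)** A vertex in $\mathcal V_\Phi$ has exactly $N+j$ zero margins. Both margins therefore vanish in exactly $j$ pairs, which we call *double*. The vertex lies in $2^j$ cells.
- **(S2)** It has exactly $2j$ edges that lie in $\mathcal S$ and over $\Phi$, each obtained by releasing one margin of a double pair. Such an edge is a ray, or ends in $\mathcal V_\Phi$, or ends in $\mathcal V_{\Phi'}$ for a facet $\Phi'$ of $\Phi$. A vertex of $\mathcal V_{\Phi'}$ is the end of at most one such edge.
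- **(S3)** The part of a cell over $\Phi$, if nonempty, has dimension $j$. In its relative interior, exactly one margin of each pair is positive.

**Proposition 2 (The path is a single arc).** *For problem (1) with $\Theta=[\lambda_0,\lambda_1]\subset[0,\infty)$, the set $\mathcal S$ is almost surely a polygonal arc with $R$ segments. It joins the solution at $\lambda_1$ to the solution at $\lambda_0$, and $\lambda$ is monotone along it.*

*Proof.* By (S1)–(S3), $\mathcal S$ is a finite graph. Its vertices have degree two over the interior of $\Theta$ and degree one over the ends.

Over each $\lambda$, the set $\mathcal S$ is the KKT set of a convex QP, so it is nonempty and convex. The components of $\mathcal S$ are finite unions of polyhedra, and hence project onto disjoint closed sets covering $\Theta$. There is therefore only one component. It contains a vertex over each end, so it is an arc. Connectedness of the level sets of $\lambda$ gives monotonicity. $\square$

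The arc is followed by the complementary pivot rule of Lemke (1965).

> **Algorithm 1.**
> 1. Draw $\xi$ and $\zeta$, and solve (2) at $\lambda_1$.
> 2. Decrease $\lambda$, keeping the $N$ zero margins at zero.
> 3. When a further margin reaches zero, hold it at zero and increase its partner.
> 4. Repeat step 3 until $\lambda=\lambda_0$.

By Proposition 1, the ratio test never ties, and the system of order $N+1$ that gives each direction is nonsingular. Consecutive systems differ in one row, so a pivot costs $O(N^2)$ operations. If $X$ is rank deficient, $\lambda$ may be constant on a segment. No ridge term is needed.

## 5 The number of affine pieces

**Lemma 2 (The cost of a switch).** *Any two points of $\mathcal S$ satisfy*

$$
(\theta-\theta')^{\rm t}(s-s')\ \ge\ \sigma\tau\sum_i(U_iV_i'+U_i'V_i). \tag{7}
$$

*Proof.* In (4), substitute $u-u'=\sigma(U-U')$ and $v-v'=\tau(V-V')$, and use $U^{\rm t}V=U'^{\rm t}V'=0$. $\square$

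Given $\eta>0$, call a vertex *narrow* if one of its nonzero margins is less than $\eta$.

**Lemma 3 (Few vertices are narrow).** *The expected number of narrow vertices in $\mathcal V_\Phi$ is at most $N\eta\,\mathbb E|\mathcal V_\Phi|$.*

*Proof.* Let $j=\dim\Phi$. Fix a set $I$ of $N+j$ margins that meets every pair and that, together with the equations of $\Phi$, has independent linear parts. Setting these margins to zero determines a point $P_I$, which depends only on the shifts indexed by $I$. Condition on those shifts, and suppose that $\theta(P_I)$ lies in the relative interior of $\Phi$.

Each remaining margin at $P_I$ has the form $a+E$, where $a$ is fixed and the variables $E$ are independent standard exponentials. The point belongs to $\mathcal V_\Phi$ exactly when all these margins are nonnegative. For every real $a$,

$$
\mathbb P(a+E<\eta\mid a+E\ge0)\le1-e^{-\eta}\le\eta .
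$$

Hence $\mathbb P(P_I\in\mathcal V_\Phi,\ P_I\text{ narrow})\le N\eta\,\mathbb P(P_I\in\mathcal V_\Phi)$. Almost surely each vertex arises from exactly one $I$, so we may sum over $I$. $\square$

The next lemma is a form of the cube inequality of Besicovitch (1952). We include the standard proof.

**Lemma 4 (Cube inequality).** *Let $\Gamma:[-1,1]^j\to\mathbb R^j$ be continuous. If the images of every two opposite facets are at distance at least $\Delta$, then the image of $\Gamma$ has volume at least $\Delta^j$.*

*Proof.* Let $f_l$ be the distance to the image of the facet $\{a_l=-1\}$. Then $f_l\circ\Gamma$ vanishes on that facet and is at least $\Delta$ on the opposite one. By the Poincaré–Miranda theorem, the range of $f\circ\Gamma$ contains $[0,\Delta]^j$. Each $f_l$ is 1-Lipschitz, so $|\det\nabla f|\le1$ almost everywhere by Hadamard's inequality. Thus $f$ does not increase volume. $\square$

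Call a vertex of $\mathcal V_\Phi$ *wide* if the released margin reaches the value $\eta$ on each of its $2j$ edges in (S2).

**Lemma 5 (Packing).** *If $j=\dim\Phi\ge1$, then $\mathcal V_\Phi$ contains at most $(3k\rho/\eta)^j$ wide vertices.*

*Proof.* We attach a cube in $\mathcal S$ to each wide vertex, show that the cubes are disjoint, and compare the volumes of their images in $\mathbb R^j$.

*Step 1: the cubes.* Let $P$ be wide, with double pairs $i_1,\dots,i_j$. Let $P_l^+$ be the point where $U_{i_l}=\eta$ on the edge that releases $U_{i_l}$. Define $P_l^-$ in the same way using $V_{i_l}$. For $a\in[-1,1]^j$, put

$$
P(a)=P+\frac1{3k}\sum_{l=1}^j|a_l|\,\big(P_l^{\operatorname{sign}a_l}-P\big).
$$

This is a convex combination of points of $\mathcal Q$, with weight at least $2/3$ on $P$. With $\kappa=\eta/(3k)$, it satisfies

$$
U_{i_l}=\kappa\max(a_l,0),\qquad V_{i_l}=\kappa\max(-a_l,0), \tag{8}
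$$

and all other zero margins of $P$ remain zero. Hence $P(a)$ lies in $\mathcal S$, over $\Phi$.

*Step 2: disjointness.* Suppose that $P(a)=P'(a')$ for distinct wide vertices $P$ and $P'$. Let $\mathcal C$ be the $j$-dimensional face of $\mathcal Q$ spanned at $P$ by the edges selected by the signs of $a$, taking $\operatorname{sign}0=+$. Let $h$ be the sum of the $j$ margins released on those edges.

The face $\mathcal C$ contains $P'(a')$, a convex combination with positive weight on $P'$, so it contains $P'$. The released margins are nonnegative affine coordinates on $\mathcal C$. Since $P$ is wide, $\mathcal C$ contains the whole simplex $\{h\le\eta\}$ in these coordinates. A point of that simplex with $0<h<\eta$ is not extreme, so $h(P')\ge\eta$. As $h\ge0$ on $\mathcal Q$, it follows that $h(P'(a'))\ge2\eta/3$. But (8) gives $h(P(a))\le\eta/3$, a contradiction.

*Step 3: a map to $\mathbb R^j$.* We may assume $\mathcal E<\infty$. Fix $\mathcal E'>\mathcal E$ and put $\alpha_l=\ell_l/\sqrt{\mathcal E'}$. Following Minty (1962), define

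$$
\Psi=(\theta_l/\alpha_l+\alpha_ls_l)_l,
$$

where $l$ runs over the $j$ coordinates that vary on $\Phi$. The part of $\mathcal S$ over $\Phi$ is mapped into a cube of side $2\sqrt{\mathcal E'}$. By (7) and the inequality $\|x+x'\|^2\ge4x^{\rm t}x'$, any two points of that part satisfy

$$
\|\Psi-\Psi'\|^2\ge4\sigma\tau\sum_i(U_iV_i'+U_i'V_i). \tag{9}
$$

Almost every point of $\mathbb R^j$ has at most one preimage there. To see this, consider the faces in (S3). Discard the images of their relative boundaries, and the images of those faces on which $\Psi$ is not injective. This removes a null set. A remaining preimage has one positive margin in each pair. By (9), any other preimage has zero in all the partner margins. It therefore lies in the same face, on which $\Psi$ is injective.

*Step 4: volumes.* By (8) and (9), the map $a\mapsto\Psi(P(a))$ separates opposite facets by at least $2\kappa\sqrt{\sigma\tau}$. Its image has volume at least $(2\kappa\sqrt{\sigma\tau})^j$, by Lemma 4. By Steps 2 and 3, the images for different wide vertices overlap only in null sets, and all lie in a set of volume $(2\sqrt{\mathcal E'})^j$. Divide, and let $\mathcal E'\downarrow\mathcal E$. $\square$

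**Theorem 1 (Expected number of cells).** *For every monotone family with $N$ pairs and $k$ parameters, and every box $\Theta$, the shifted problem satisfies*

$$
\mathbb ER\le2\,\mathbb E\big(10k+24k^2N\rho\big)^k .
$$

*Proof.* Take $\eta=1/(4kN)$ and put $Y=12k^2N\rho$. Let $\Phi$ have dimension $j\ge1$.

A vertex of $\mathcal V_\Phi$ that is not wide has an edge that ends before the released margin reaches $\eta$. The other end is either a narrow vertex of $\mathcal V_\Phi$ or a vertex over a facet $\Phi'$. By (S2) and Lemma 5,

$$
|\mathcal V_\Phi|\le Y^j+2j\,\#\{\text{narrow vertices in }\mathcal V_\Phi\}+\sum_{\Phi'}|\mathcal V_{\Phi'}| .
$$

By Lemma 3, the middle term has expectation at most $\frac12\mathbb E|\mathcal V_\Phi|$, which is finite. Let $n_j$ be the largest value of $\mathbb E|\mathcal V_\Phi|$ over faces of dimension $j$. Since $\Phi$ has $2j$ facets,

$$
n_j\le2\,\mathbb EY^j+4k\,n_{j-1}.
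$$

Also $n_0\le1$, because by (S1) and (7) two vertices over the same corner of $\Theta$ have the same zero margins. Induction gives $n_j\le2\,\mathbb E(Y+4k)^j$.

Every cell has a vertex, and $\Theta$ has $\binom kj2^{k-j}$ faces of dimension $j$. By (S1),

$$
\mathbb ER\le\sum_{j=0}^k\binom kj2^{k-j}\,2^jn_j\le2\,\mathbb E(2Y+8k+2)^k. \qquad\square
$$

**Corollary 1 (The constrained LASSO).** *Let (1) be feasible, with $X$ and the constraints otherwise arbitrary.*

*(i) On $[\lambda_0,\lambda_1]$, the number of segments of the shifted path satisfies*

$$
\mathbb ER\le20+48\,(2p+m)\ \mathbb E\sqrt{\frac{(\lambda_1-\lambda_0)\big(\|\tilde\beta(\lambda_0)\|_1-\|\tilde\beta(\lambda_1)\|_1\big)}{\sigma\tau}} .
$$

*(ii) Let $\beta^0$ be any feasible point, and let $u^0$ be its slack vector, formed with its positive and negative parts. On $[\lambda,2\lambda]$ with $\lambda>0$, we have $\mathbb ER\le20+48N\sqrt{W/(\sigma\tau)}$, where*

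$$
W=\tfrac12\|y-X\beta^0\|^2+\lambda\big(\|\beta^0\|_1+2p\sigma\big)+\tau\|u^0\|_1+N\sigma\tau .
$$

*Proof.* Here $s=-\|\tilde\beta\|_1$ up to a constant, and $s$ is nondecreasing in $\lambda$ by (7). This gives (i).

For (ii), all terms of (3) are nonnegative. Hence, for $\lambda'\ge\lambda$,

$$
\|\tilde\beta(\lambda')\|_1\le F_{\lambda'}(\beta^0)/\lambda'\le F_\lambda(\beta^0)/\lambda .
$$

Thus $\mathcal E\le F_\lambda(\beta^0)$, whose mean is $W$. Apply Jensen's inequality. $\square$

**Remark.** If the origin is feasible, we may take $W=\frac12\|y\|^2+2p\lambda\sigma+\tau\|b_{\rm i}\|_1+N\sigma\tau$. The bound is then the same for all matrices $X$, $A_{\rm e}$ and $A_{\rm i}$.

**Remark.** Lemma 3 also controls near-ties. With probability at least $1-\delta$, every nonzero margin at every interior kink is at least $\delta/(N\,\mathbb ER)$.

## 6 A nearly matching lower bound

The construction has two parts. A random linear programme supplies the dependence on $N$, and repeated folding supplies the dependence on $\rho$.

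Let $q$ be even. Let $Z$ be a $q\times4q$ standard Gaussian matrix, and let $z_0,z_1\sim\mathcal N(0,qI_q)$, all independent. For fixed weights $w_j^\pm\in[2,4]$ and a fixed offset $\bar x\in[-1,1]^{4q}$, define the convex piecewise-affine function

$$
\phi(t)=\min\Big\{\sum_j(w_j^+x_j^++w_j^-x_j^-):\ x^\pm\ge0,\ Z(x^+-x^--\bar x)=z_0+tz_1\Big\}.
$$

**Lemma 6 (A random block).** *There are absolute constants $c,C>0$ and, for each large even $q$, an event $\mathcal G$ determined by $(Z,z_0,z_1)$, with the following properties for all such $w^\pm$ and $\bar x$. On $\mathcal G$, the function $\phi$ is $Cq$-Lipschitz on $\mathbb R$. The number $K$ of its kinks in $(-1,1)$ satisfies $\mathbb E[K\mathbf 1_{\mathcal G}]\ge cq^{3/2}$.*

*Proof.* See Appendix A. $\square$

**Theorem 2 (Lower bound).** *For each $k\ge1$ there are $c_k,C_k>0$ such that the following holds. Let $\sigma,\tau>0$, $N\ge C_k$ and*

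$$
C_k\sqrt N\log N\le r\le2^{c_kN}.
$$

*There is a feasible constrained LASSO with $X^{\rm t}X\succ0$ and $2p+m\le N$, whose coefficients form $k$ groups with one penalty parameter each, and a box of penalties, for which the shifted problem satisfies*

$$
\mathbb E\rho^k\le r^k,\qquad \mathbb ER\ge\Big(\frac{c_kNr}{\log N}\Big)^k .
$$

*Proof.* We first construct a problem with one penalty. Rescaling $\beta$ and the objective rescales $u$ and $v$ separately, and leaves $R$ and $\rho$ unchanged. We may therefore take $\sigma=\tau=1/(14\log N)$. With probability at least $1/2$, all shifts are then at most $1/7$. Call such an outcome *small*.

*Step 1: a linear programme.* Let $q$ be the largest even integer not exceeding $N/30$, and let $0\le T\le q$. With $C$ from Lemma 6, put

$$
a_0=1,\quad a_{j+1}=2a_j+1,\qquad \Lambda_0=Cq,\quad\Lambda_{j+1}=2\Lambda_j+3 .
$$

The variables are $\omega=(x^+,x^-,t_0,\dots,t_T)$, and the constraints are

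$$
Z(x^+-x^-)=z_0+t_0z_1,\qquad x^\pm\ge0,\qquad t_j\ge\pm t_{j+1}-a_j\quad(j<T),
$$

$$
\pm t_T\le a_T,\qquad \mathbf 1^{\rm t}\omega\le M .
$$

The last row, with $M$ large, serves only to make the feasible set bounded. For $\lambda\in[0,2\Lambda_T+4]$, the objective is

$$
\gamma^{\rm t}\omega+\lambda t_T,\qquad 
\gamma^{\rm t}\omega=3\,\mathbf 1^{\rm t}(x^++x^-)+\sum_{j<T}(\Lambda_j+2)t_j-(\Lambda_T+2)t_T. \tag{10}
$$

*Step 2: conversion to a LASSO.* Put

$$
\beta=(\omega+L\mathbf 1,\ \ L+t_T-\mathbf 1^{\rm t}\omega),
$$

where the last coordinate is enforced by an equality row. Then $\mathbf 1^{\rm t}\beta=pL+t_T$. Take $X=\sqrt\epsilon\,I$ and $y=-(\gamma,0)/\sqrt\epsilon$. The size is $2p+m=24q+4T+7\le N$.

If $L$ is large and the outcome is small, then $\tilde\beta>0$ throughout the shifted feasible polytope. Up to a constant, (3) is then the sum of (10), the term $\frac\epsilon2\|\beta\|^2$, and a linear perturbation. The cost of each variable in $\omega$ receives at most seven shifts, each with coefficient $\pm1$: five from inequality rows and two from the penalty. Thus every cost changes by at most 1, and every inequality is relaxed by at most 1.

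*Step 3: folding.* Fix a small outcome and $(Z,z_0,z_1)\in\mathcal G$, and omit the quadratic term for the moment. Take $M$ so large that its row never binds in the following minimisations, for any small outcome.

Minimising over $x^\pm$ gives, up to a constant, a function $\phi_0(t_0)$ of the form in Lemma 6. Suppose that $\phi_j$ is convex and $\Lambda_j$-Lipschitz. The cost $c_j$ of $t_j$ lies in $[\Lambda_j+1,\Lambda_j+3]$, so $\phi_j(t_j)+c_jt_j$ is strictly increasing. Given $t_{j+1}=t$, its minimum is therefore attained at

$$
t_j=\max(t-\xi',\,-t-\xi'')-a_j, \tag{11}
$$

where $\xi',\xi''\in[0,1]$ are the shifts of the two rows. The minimum value $\phi_{j+1}(t)$ is convex and $\Lambda_{j+1}$-Lipschitz.

As $t$ crosses $[-a_{j+1},a_{j+1}]$, the value (11) falls from at least $a_j$ to at most $-a_j$, and then rises to at least $a_j$. Each kink of $\phi_j$ in $(-a_j,a_j)$ thus gives two kinks of $\phi_{j+1}$. Hence $\phi_T$ has at least $2^TK$ kinks in $(-a_T,a_T)$. Each is the unique optimal value of $t_T$ on an open interval of $\lambda$ within $[0,2\Lambda_T+4]$.

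*Step 4: counting segments.* Given the primal shifts, the cost vector has a density. Almost surely, the linear programme therefore has a unique minimiser at every rational $\lambda$. Step 3 then gives $2^TK$ distinct vertices of the polytope, each of which is a unique minimiser for some $\lambda$.

Such a vertex remains optimal when the quadratic term is restored with $\epsilon$ sufficiently small. A segment within the polytope contains at most two of its vertices, so $\liminf_{\epsilon\to0}R\ge2^{T-1}K$.

By Lemma 6 and Fubini's theorem, we can fix $(Z,z_0,z_1)\in\mathcal G$ for which $K\mathbf 1_{\rm small}$ has mean at least $cq^{3/2}/2$ over the shifts. We then choose $M$, $L$ and $\epsilon$, in that order. Fatou's lemma gives

$$
\mathbb ER\ge c'\,2^Tq^{3/2}. \tag{12}
$$

*Step 5: the size of $\rho$.* Consider the oscillation of $\|\beta+\xi^+-\xi^-\|_1$ over the shifted polytope. For any outcome, once $L$ is large enough, it equals the oscillation of $t_T$, which is at most $2a_T$ plus two shifts. For every $L$, it is bounded by the $L_1$ diameter of the polytope, which does not depend on $L$ and has all moments.

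By dominated convergence, $L$ can be chosen so that the $k$th moment of the oscillation is $O_k(2^{kT})$. The interval of penalties has length $O(2^Tq)$. Hence, for every $\epsilon$,

$$
(\mathbb E\rho^k)^{1/k}\le C_k'\,2^T\sqrt q\,\log N .
$$

Choose $T$ so that the right-hand side lies in $(r/2,r]$. Then (12) gives $\mathbb ER\ge c_k'Nr/\log N$.

*Step 6: several penalties.* Take $k$ uncoupled copies, built with $\lfloor N/k\rfloor$ and $r/k$ in place of $N$ and $r$. Their cell counts are independent and multiply. Also $\rho$ is the largest of their $k$ ratios, so $\mathbb E\rho^k\le k(r/k)^k\le r^k$. $\square$

**Remark.** Both theorems depend on the tolerances through the product $\sigma\tau$. At a fixed scale $\mathcal E$, making this product exponentially small allows exponentially long paths, however large one of the two tolerances may be. In this sense, both primal and dual shifts are needed.

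## 7 Conclusions

Random shifts of the KKT thresholds remove the difficulties caused by dependent constraints and singular Hessians. They also replace an exponential bound on the traversal by an expected $O(1+N\,\mathbb E\rho)$ pivots. For any fixed number of parameters, the worst-case expected number of affine pieces is of order $(N\rho)^k$, up to logarithms, throughout the range of Theorem 2. The upper bound applies equally to parametric portfolio and control problems of the form (5).

The results have limits. They concern the shifted path, which can have more segments than a short but degenerate exact path. The solve at the starting point is not counted, and rounding error in the pivots is not analysed. At very small tolerances the bound is large, and Theorem 2 shows that this is unavoidable for these shifts without further assumptions on the problem. The logarithmic gap between the two theorems remains open.

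## Appendix A. Proof of Lemma 6

*Step 1: the event $\mathcal G$.* Let $\mathcal G$ be the event that $Z$ has full row rank, $\|Z^\dagger\|\le C_0/\sqrt q$, and $\|z_0\|,\|z_1\|\le C_0q$. Proposition 10.4 of Halko et al. (2011) gives $\mathbb P(\|Z^\dagger\|>2a/\sqrt q)\le a^{-3q}$ for $a\ge1$. Together with the chi-square tail bound, this lets us fix $C_0$ so that $\mathbb P(\mathcal G^c)\le3^{-4q}$.

On $\mathcal G$, we have $\|Z^\dagger z_l\|_1\le2C_0^2q$ for $l=0,1$. Hence $\phi$ is $8C_0^2q$-Lipschitz. Comparison with the feasible point $\bar x+Z^\dagger(z_0+tz_1)$ shows that every minimiser for $t\in[0,1]$ has $L_1$ norm at most $C_1q$, where $C_1=8+8C_0^2$.

*Step 2: bases.* A *signed basis* is a set $S$ of $q$ columns, with a sign for each. There are at most $3^{4q}$ of them. For a given signed basis, let $B$ be the matrix of signed columns, $w\in[2,4]^q$ their weights, and $\bar x_S$ the correspondingly signed offsets. The dual and primal solutions are

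$$
\nu=B^{-\rm t}w,\qquad x(t)=B^{-1}(Z\bar x+z_0+tz_1).
$$

Let $\mathcal D$ be the event that $-w_j^-\le Z_j^{\rm t}\nu\le w_j^+$ for all $j\notin S$. The basis is optimal at $t$ when $\mathcal D$ holds and $x(t)\ge0$, and every $t$ has an optimal basis. Almost surely, distinct signed bases have distinct $\nu$, and hence distinct slopes $z_1^{\rm t}\nu$.

Let $J$ count the triples consisting of a basis satisfying $\mathcal D$, an index $i$, and a time $t\in(0,1)$ at which $x_i(t)=0$ and all other coordinates are positive. Each triple marks an end of a nondegenerate interval on which its basis is optimal. Thus $K\ge J/2-1$. Since $\mathbb E[K\mathbf 1_{\mathcal G^c}]\le1$, it suffices to prove $\mathbb EJ\ge cq^{3/2}$.

Fix $t\in(0,1)$ and a signed basis. Let $\varphi_a$ denote the centred Gaussian density with covariance $aI$, and put $a=q(1+t^2)$. Define

$$
f(x)=\mathbb E\big[\mathbf 1_{\mathcal D}|\det B|\,\varphi_a(Bx-Z\bar x)\big],
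$$

$$
f_i(x)=\mathbb E\big[\mathbf 1_{\mathcal D}|\det B|\,\varphi_a(Bx-Z\bar x)\,\|e_i^{\rm t}B^{-1}\|\big].
$$

The function $f$ is the density of $x(t)$ on the event $\mathcal D$. By Step 1,

$$
\sum_{\rm bases}\int_{x\ge0,\ \|x\|_1\le C_1q}f\ \ge\ \mathbb P(\mathcal G)\ge\tfrac12. \tag{13}
$$

Given $Z$ and $z_0+tz_1$, the vector $z_1$ is Gaussian with covariance $q(1+t^2)^{-1}I$. The conditional mean of $|\dot x_i|$ is therefore at least $\sqrt{q/\pi}\,\|e_i^{\rm t}B^{-1}\|$. Rice's formula for the affine Gaussian process $x(t)$, conditionally on $Z$, gives

$$
\mathbb EJ\ge\sqrt{q/\pi}\int_0^1\sum_{\rm bases}\sum_i\int_{x\ge0,\ x_i=0}f_i\ \,dt. \tag{14}
$$

*Step 3: the form of $f$.* The map $\nu\mapsto B^{\rm t}\nu-w$ has exactly one zero. By the area formula, every nonnegative function $\psi$ satisfies

$$
\mathbb E\psi(Z)=\int\varphi_{\|\nu\|^2}(w)\ \mathbb E\big[|\det B|\,\psi(Z)\ \big|\ B^{\rm t}\nu=w\big]\,d\nu .
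$$

Apply this to $f$ and $f_i$. For each $\nu$, use orthonormal coordinates in $\mathbb R^q$ whose last axis points along $\nu$. The conditioning fixes the last row of $B$ at $w^{\rm t}/\|\nu\|$. The other rows form a standard Gaussian matrix $B_0$. The event $\mathcal D$ depends only on $\|\nu\|$ and on the last row of the columns outside $S$.

Put $\hat x=x-\bar x_S$. The last coordinate of $Bx-Z\bar x$ depends on $x$ only through $w^{\rm t}\hat x$. Integrating out the columns outside $S$, we obtain

$$
f(x)=\int\chi(\nu,w^{\rm t}\hat x)\ \mathbb E\big[(\det B)^2\varphi_{a'}(B_0\hat x)\big]\,d\nu, \tag{15}
$$

for some $\chi\ge0$, where $a'=a+\sum_{j\notin S}\bar x_j^2\ge q$. The same formula holds for $f_i$, with the factor $\|e_i^{\rm t}B^{-1}\|$ inserted in the expectation.

The weight $\varphi_{a'}(B_0\hat x)$ has mean $(2\pi(a'+\|\hat x\|^2))^{-(q-1)/2}$. Under the weighted law, $B_0=B_1\Sigma^{1/2}$, where $B_1$ is standard Gaussian and $\Sigma^{-1}=I+\hat x\hat x^{\rm t}/a'$. Let the columns of $O$ be an orthonormal basis of $(\Sigma^{-1/2}w)^\perp$. Then $B_2=B_1O$ is a square standard Gaussian matrix, and

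$$
\|\nu\|^2(\det B)^2=\det\Sigma\cdot w^{\rm t}\Sigma^{-1}w\cdot(\det B_2)^2
=\frac{a'\|w\|^2+(w^{\rm t}\hat x)^2}{a'+\|\hat x\|^2}\,(\det B_2)^2 .
$$

Substitution in (15) gives, for some function $g\ge0$,

$$
f(x)=g(w^{\rm t}x)\,\big(a'+\|x-\bar x_S\|^2\big)^{-(q+1)/2}. \tag{16}
$$

*Step 4: comparison of $f_i$ with $f$.* The first $q-1$ columns of $B^{-1}$ are $\Sigma^{-1/2}OB_2^{-1}$. Hence $\|e_i^{\rm t}B^{-1}\|\ge\|d^{\rm t}B_2^{-1}\|$, where $d=O^{\rm t}\Sigma^{-1/2}e_i$. Since $\Sigma^{-1}\succeq I$, for $q\ge6$ we have

$$
\|d\|=\min_\alpha\|\Sigma^{-1/2}(e_i-\alpha w)\|\ge\min_\alpha\|e_i-\alpha w\|\ge\tfrac12 .
$$

By orthogonal invariance, we may take $d$ along the first axis. Let $h$ be the distance of the first column of $B_2$ from the span of the others. Then $\|d^{\rm t}B_2^{-1}\|=\|d\|/h$, and $|\det B_2|$ is $h$ times an independent factor. As $h$ is the modulus of a standard normal variable,

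$$
\frac{\mathbb E\big[(\det B_2)^2\|d^{\rm t}B_2^{-1}\|\big]}{\mathbb E(\det B_2)^2}=\|d\|\,\frac{\mathbb Eh}{\mathbb Eh^2}\ge\frac13 .
$$

Thus $f_i\ge f/3$ everywhere.

*Step 5: mass on the boundary.* Split the $q$ indices into $q/2$ fixed pairs $(i,j)$. If $x\ge0$ and $\|x\|_1\le C_1q$, at least $q/4$ of the pairs have $x_i+x_j\le4C_1$. For such a pair, put

$$
x'=x-x_ie_i+x_i(w_i/w_j)e_j .
$$

Then $x'\ge0$, $x_i'=0$ and $w^{\rm t}x'=w^{\rm t}x$. Also $\|x'-\bar x_S\|^2$ exceeds $\|x-\bar x_S\|^2$ by at most an absolute constant. Since $a'\ge q$, equation (16) gives $f(x)\le C_2f(x')$. The change of variables $x\mapsto(x',x_i)$ has unit Jacobian, so

$$
\int_{x\ge0,\ x_i+x_j\le4C_1}f\ \le\ 4C_1C_2\int_{x\ge0,\ x_i=0}f .
$$

Summing over pairs and bases, and using (13), we find

$$
\sum_{\rm bases}\sum_i\int_{x\ge0,\ x_i=0}f\ \ge\ \frac{q}{32C_1C_2}.
$$

With Step 4 and (14), this gives $\mathbb EJ\ge cq^{3/2}$. $\square$
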